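# The Team Orienteering Arc Routing Polyhedron with Its Time Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral results of Archetti et al. for the Team Orienteering Arc Routing Problem (TOARP) concern a relaxation in which the time limit on the routes is dropped. We study the polyhedron with the time limit in force. We determine its dimension, for every value of the limit, when the fleet has at least one vehicle more than the required customers need. If there are two such spare vehicles and every arc lies on a route that respects the limit, we characterize when each inequality of the formulation, other than the time limit itself, induces a facet. The conditions can be checked in polynomial time.

With one spare vehicle fewer, the dimension question and the facet question, respectively, become NP-hard. The facet question for the time limit is also NP-hard. For arbitrary instances with $r$ required customers, we compute the dimension in time $2^r$ times a polynomial. The same method decides whether a K-C, path-bridge or max-time inequality induces a facet, in time exponential only in the number of customers that are required or whose service variables appear in the inequality.

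**Keywords:** Team Orienteering Arc Routing Problem, Time limit, Dimension, Facets, Complexity.

## 1 Introduction

In routing problems with profits, a resource limit is what forces a choice among the customers. Think of a carrier who must honor some transportation contracts and may accept further requests, each of which amounts to traversing an arc of a network. If drivers could work indefinitely, every request would be accepted. The TOARP, introduced by Archetti et al. [3], asks for the most profitable selection that $K$ vehicles can service when no vehicle may travel for longer than $T$.

The authors of [3] regard the dimension of the TOARP polyhedron as very difficult to determine, and facet proofs for it as almost impossible in general. They therefore remove the time limit. Their main theorem states that, on a strongly connected graph $(V,A)$ with required customers $A_R$ and potential customers $A'$, the relaxed polyhedron has dimension

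$$d(K)=(|A|+|A'|-|V|+1)K+|A_R|(K-1).$$

They then give sufficient conditions for the inequalities of the formulation to induce facets of the relaxation. Each point used in their dimension proof contains a route through all the customers. Such a point violates the time limit whenever the selection of customers is an issue.

Later work includes a matheuristic [1], a column generation approach [17] and a branch-and-cut algorithm for a single-vehicle problem [2]. Yan, Fernández and Ljubić [19] give formulations and valid inequalities, some based on conflict graphs, for an undirected version. We are not aware of dimension or facet theorems for the TOARP that retain the time limit. Among related problems, walk, path and cycle polyhedra with a restricted number of arcs are studied in [8] and [14], and the capacitated vehicle routing polytope in [7]. Determining the dimension of the asymmetric TSP polytope with time windows is shown to be NP-hard in [4]. Dimensions of faces can always be computed with an optimization oracle (see [18]), but for the TOARP that oracle solves an NP-hard problem even when $A_R=\emptyset$.

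In this paper we keep the time limit. Let $\kappa$ be the number of vehicles needed to service $A_R$. Suppose that every arc lies on a route of duration at most $T$, which can be arranged by deleting useless arcs. We prove the following.

| Fleet | Dimension | Inequalities of the formulation other than the time limit |
|---|---|---|
| $K\ge\kappa+2$ | $d(K)$ | necessary and sufficient facet conditions, checkable in polynomial time |
| $K=\kappa+1$ | $d(K)$ | recognizing facets is NP-hard |
| $K=\kappa$ | NP-hard to decide whether it is $d(K)$ | see the general algorithm of Section 4 |

The first row contains all such instances with $A_R=\emptyset$ and $K\ge2$. Taking $T$ large in our results gives back the dimension theorem of [3] and, for $K\ge2$, its facet theorems. We also obtain facets that are not valid for the relaxation. Finally, we give an algorithm that computes the dimension of any instance in time $2^{|A_R|}$ times a polynomial. It extends to the faces induced by the K-C, path-bridge and max-time inequalities, for which [3] proves only validity.

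Several of our tools adapt known ideas. Lemma 1 uses the shortest path construction behind minimum cycle bases [12, 10]. Section 4 combines the Held–Karp state space [11], Karr's propagation of affine hulls [15], the use of minimum weight bases in dynamic programming [6], and fast subset convolution [5].

Section 2 recalls the model. Section 3 contains the dimension and facet theorems, Section 4 the general algorithm, and Section 5 the hardness results. Section 6 concludes.

## 2 The Team Orienteering Arc Routing Problem

Let $G=(V,A)$ be a strongly connected directed graph with $n\ge2$ vertices, depot $1$ and rational traveling times $t_a\ge0$. Let $T\ge 0$ be the time limit. The disjoint arc sets $A_R$ and $A'$ contain the required and the potential customers. We put $D=A_R\cup A'$ and $m=|A|-n+1$.

For $S\subseteq V$, we write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, $D(S)$ for the customers with both ends in $S$, and $G(S)$ for the induced subgraph. As usual, $x(B)=\sum_{a\in B}x_a$.

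Variable $x_a^k$ counts the traversals of arc $a$ by vehicle $k$, and $y_a^k$ indicates whether $k$ services $a$. The constraints of [3], with $k$ ranging over $1,\dots,K$, are

$$
\begin{aligned}
x^k(\delta^+(i))&=x^k(\delta^-(i)) && i\in V, &&(1)\\
x^k(\delta^-(S))&\ge y^k_a && S\subseteq V\setminus\{1\},\ a\in D(S), &&(2)\\
x^k_a&\ge y^k_a && a\in D, &&(3)\\
\textstyle\sum_k y^k_a&=1 && a\in A_R, &&(4)\\
\textstyle\sum_k y^k_a&\le1 && a\in A', &&(5)\\
\textstyle\sum_{a\in A}t_ax^k_a&\le T, && &&(6)\\
x^k_a&\ge0\text{ and integer} && a\in A, &&(7)\\
y^k_a&\in\{0,1\} && a\in D. &&(8)
\end{aligned}
$$

The profits play no role below. A *solution* is a vector satisfying all of (1)–(8), and $P(K)$ is the convex hull of the solutions. The polyhedron studied in [3] is obtained by omitting (6).

We identify a walk with its vector of arc multiplicities. A *route* is a closed walk through the depot, possibly empty, and a *circuit* is an elementary directed cycle. A *tour* is a pair $(x,y)$ satisfying (1)–(3), (7) and (8) for one vehicle.

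By (1), each component of the multigraph defined by $x$ is Eulerian. By (2) and (3), the serviced arcs lie in the component of the depot. Hence the tours are exactly the pairs in which $x$ is a route plus some circuits and the route traverses every serviced customer. In particular, cancelling a service turns a tour into a tour. A walk or tour is *short* if its duration is at most $T$.

Let $\kappa$ be the least number of short tours that together service $A_R$, with $\kappa=0$ if $A_R=\emptyset$. Then $P(K)\neq\emptyset$ if and only if $K\ge\kappa$.

For $B\subseteq A$, let $\operatorname{dist}_B(u,v)$ be the least duration of a $u$–$v$ walk in $B$, or $\infty$ if there is none. Define

$$B[u,v;\tau]=\{(i,j)\in B:\ \operatorname{dist}_B(u,i)+t_{ij}+\operatorname{dist}_B(j,v)\le\tau\}.$$

These are the arcs that lie on some $u$–$v$ walk in $B$ of duration at most $\tau$.

If $(V,B)$ is strongly connected, let $\rho(B)$ be the least $\tau$ with $B[1,1;\tau]=B$, and put $\rho=\rho(A)$. Thus $T\ge\rho$ says that every arc lies on a short route. In a feasible instance, deleting the other arcs and the vertices left isolated enforces this condition without changing any short route.

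Finally, $Z(B)\subseteq\mathbb R^A$ is the space of real vectors, of arbitrary sign, that are supported on $B$ and satisfy (1). Its dimension is $|B|-n+c$, where $c$ is the number of weak components of $(V,B)$. In particular $\dim Z(A)=m$. We write $Z_T(B)$ for the subspace spanned by the short circuits in $B$.

## 3 The TOARP polyhedron with the time limit

A *direction* of a set is a vector in the span of the differences of its points. By (1) and (4), every direction of $P(K)$ lies in

$$\Lambda(K)=\Big\{(x^k,y^k)_{k=1}^K:\ x^k\in Z(A)\text{ for all }k,\ \ \sum_k y^k_b=0\text{ for all }b\in A_R\Big\},$$

which has dimension $d(K)$. We call the fleet size $K$ *ample* if $\dim P(K)=d(K)$.

### 3.1 Dimension

The first lemma reduces the linear algebra of walks of bounded duration to shortest path computations.

**Lemma 1** *If $\operatorname{dist}_B(u,v)\le\tau$, the differences of the $u$–$v$ walks in $B$ of duration at most $\tau$ span $Z(B[u,v;\tau])$.*

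**Proof:** Put $E=B[u,v;\tau]$. All these walks lie in $E$, so their differences belong to $Z(E)$.

For each vertex $i$ incident with $E$, fix a shortest $u$–$i$ path $U_i$ and a shortest $i$–$v$ path $W_i$ in $B$. If $a=(i,j)\in E$, both $U_i+a+W_j$ and $U_j+W_j$ have duration at most $\tau$. Their difference is $U_i+a-U_j$. For $z\in Z(E)$, flow conservation gives

$$\sum_{a=(i,j)\in E}z_a\,(U_i+a-U_j)=z. \qquad ♦$$

When $u=v$, the empty walk is among those considered, so the walks themselves span $Z(B[u,u;\tau])$. A short closed walk is a sum of short circuits. Therefore

$$Z_T(B)=\sum_{w\in V}Z(B[w,w;T]),$$

and a basis of $Z_T(B)$ can be computed in polynomial time.

**Theorem 1** *If $K>\kappa$, then for every value of $T$*

$$\dim P(K)=\big(\dim Z_T(A)+|A'\cap A[1,1;T]|\big)K+|A_R|(K-1).$$

*In particular, $\dim P(K)=d(K)$ if $K>\kappa$ and $T\ge\rho$.*

**Proof:** In a solution, each $x^k$ is a sum of short circuits, $y^k_b=0$ for $b\notin A[1,1;T]$, and (4) holds. This gives the upper bound.

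For the lower bound, fix $k$. Since $K>\kappa$, there is a solution in which vehicle $k$ is idle and no potential customer is serviced. We obtain three kinds of directions.

- Giving vehicle $k$ any short circuit, without services, yields all of $Z_T(A)$ in the coordinates $x^k$.
- For $b\in A'\cap A[1,1;T]$, give vehicle $k$ a short route through $b$. It may or may not service $b$, which yields the unit vector of $y^k_b$.
- For $b\in A_R$ and $l\ne k$, permute the vehicles other than $k$ so that $l$ services $b$. Give vehicle $k$ a short route through $b$, which exists because $b$ is serviced. Transferring the service from $l$ to $k$ yields the difference of the unit vectors of $y^k_b$ and $y^l_b$.

As $k$ varies, these directions span a space of the stated dimension.

If $T\ge\rho$, then $A[1,1;T]=A$, and $Z_T(A)=Z(A)$ by Lemma 1. ♦

The general formula in Theorem 1 does not use the strong connectivity of $G$.

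Spare time can take the place of a spare vehicle. Call a vehicle *light* in a solution if its tour lasts at most $T-\rho$.

**Theorem 2** *Suppose that some solution has a light vehicle. If $K\ge2$, suppose also that for each $b\in A_R$ some solution has a light vehicle that does not service $b$. Then $K$ is ample. In particular, $K$ is ample if $K$ tours of duration at most $T-\rho$ can service $A_R$.*

**Proof:** By symmetry, the light vehicle can be any prescribed $k$, and in the second hypothesis the vehicle servicing $b$ can be any $l\ne k$. Cancel all services of potential customers.

Any route of duration at most $\rho$ can be added to the tour of $k$. Since $A[1,1;\rho]=A$, these routes span $Z(A)$, and every customer lies on one of them. Adding or transferring one service, as in the proof of Theorem 1, gives the remaining generators of $\Lambda(K)$. ♦

### 3.2 Facets

Let $Q(h)$ denote the polyhedron $P(h)$ of the instance in which all the customers are declared potential, and put $Q=Q(1)$. The next theorem eliminates both the required customers and the vehicles that do not appear in an inequality.

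**Theorem 3** *Let $1\le h<K$ and suppose that $K-h$ is ample. Then $K$ is ample and $\dim Q(h)=h(m+|D|)$.*

*An inequality in the variables of $h$ vehicles is valid for $P(K)$ if and only if it is valid for $Q(h)$. Suppose that it induces a nonempty face $\Phi$ of $Q(h)$. Let $s'$ and $s_R$ be the numbers of customers in $A'$ and $A_R$ that are serviced at every point of $\Phi$. Then the face $\Psi$ that it induces in $P(K)$ satisfies*

$$\dim P(K)-\dim\Psi=\dim Q(h)-\dim\Phi+(K-h)s'+(K-h-1)s_R .$$

**Proof:** Since $K-h$ is ample, the upper bound argument of Theorem 1 forces $Z_T(A)=Z(A)$ and $D\subseteq A[1,1;T]$. Theorem 1 with $\kappa=0$ then gives $\dim Q(h)$.

Let $p$ be a solution of $Q(h)$ and $q$ a solution of $P(K-h)$. Obtain $q_p$ from $q$ by setting to zero the $y$-coordinates of all the customers serviced in $p$. Then $(p,q_p)$ is a solution of $P(K)$. Hence the projection onto the $h$ vehicles maps $P(K)$ onto $Q(h)$ and $\Psi$ onto $\Phi$. This proves the claim on validity. It also gives $\dim\Psi=\dim\Phi+\dim\Lambda_0$, where $\Lambda_0$ is the space of directions of $\Psi$ that vanish on the $h$ vehicles.

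We claim that $\Lambda_0$ consists of the vectors of $\Lambda(K-h)$ that vanish on the $s'+s_R$ customers always serviced in $\Phi$. Every vector of $\Lambda_0$ has this form, by (1), (4) and (5).

Conversely, fix a solution $p\in\Phi$. The map $q\mapsto q_p$ is linear, and the directions of $P(K-h)$ fill $\Lambda(K-h)$. So $\Lambda_0$ contains every vector of $\Lambda(K-h)$ that vanishes on the customers serviced in $p$. The space $\Lambda(K-h)$ is the direct sum of its $x$-part and one block for each customer. Letting $p$ vary therefore proves the claim. Consequently

$$\dim\Psi=\dim\Phi+d(K-h)-(K-h)s'-(K-h-1)s_R.$$

For $\Phi=Q(h)$ we have $s'=s_R=0$, so $\dim P(K)=h(m+|D|)+d(K-h)=d(K)$. Subtracting the two equations completes the proof. ♦

For the rest of this section we make the following assumption.

**(A)** $K\ge2$ and $K-1$ is ample.

By Theorems 1 and 2, (A) holds in each of these cases:

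- $T\ge\rho$ and $K\ge\kappa+2$;
- $K\ge2$, and $K-1$ tours of duration at most $T-\rho$ can service $A_R$.

The first case can be certified without knowing $\kappa$, by any solution with two idle vehicles.

Under (A), we have $Z_T(A)=Z(A)$, $D\subseteq A[1,1;T]$ and $\dim Q=m+|D|$. By Theorem 3, a valid one-vehicle inequality that is tight at the origin induces faces of equal codimension in $P(K)$ and in $Q$.

**Theorem 4** *Assume (A), let $a\in A$ and put $B=A\setminus\{a\}$. Inequality $x_a^k\ge0$ induces a facet of $P(K)$ if and only if $\dim Z_T(B)=m-1$ and $D\subseteq B[1,1;T]$.*

**Proof:** The face of $Q$ is the polyhedron $Q$ of the graph $(V,B)$. By Theorem 1, its dimension is $\dim Z_T(B)+|D\cap B[1,1;T]|$. Since $a$ lies on a circuit, $\dim Z_T(B)\le m-1$. So the dimension equals $m+|D|-1$ exactly under the stated conditions. ♦

**Theorem 5** *Assume (A). All the inequalities $y_a^k\ge0$, $a\in D$, and all the inequalities (5) induce facets of $P(K)$.*

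**Proof:** The face $y_a=0$ of $Q$ is the polyhedron $Q$ of the instance in which $a$ is not a customer. By Theorem 1 it has dimension $m+|D|-1$.

Now let $a\in A'$. The face induced by (5) is the polyhedron $P(K)$ of the instance in which $a$ is required. Since $K-1$ is ample, some solution with $K-1$ vehicles services $a$. Theorem 1 thus applies to the modified instance and gives dimension

$$(m+|A'|-1)K+(|A_R|+1)(K-1)=d(K)-1. \qquad ♦$$

**Note 1** If $a\in A_R$ and $K=2$, the bound $y_a^k\le1$ is equivalent to the nonnegativity bound of the other vehicle. In all other cases under (A), Theorem 3 shows that its face has codimension at least two.

We treat (2) and (3) together, along with a strengthening of (2). Consider

$$x^k(J)\ge y^k(C) \tag{9}$$

in either of the following settings, where $J'$ is an auxiliary arc set.

**(I)** $C=J=J'=\{a\}$ for some $a\in D$. This is inequality (3).

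**(II)** $J=\delta^-(S)$ and $J'=\delta^+(S)$ for some $S\subseteq V\setminus\{1\}$. The set $C\subseteq D(S)$ is nonempty, and no short route traverses two different arcs of $C$. For $|C|=1$ this is inequality (2).

Put $B=A\setminus J$ and $B'=A\setminus J'$. For $a=(i,j)\in C$ define

$$
\begin{aligned}
\ell_a&=\operatorname{dist}_{B'}(1,i)+t_a+\operatorname{dist}_B(j,1),\\
E_a^-&=B'[1,i;\,T-t_a-\operatorname{dist}_B(j,1)],\\
E_a^+&=B[j,1;\,T-t_a-\operatorname{dist}_{B'}(1,i)].
\end{aligned}
$$

Both sets are empty when $\ell_a>T$. Finally, let

$$E=B[1,1;T]\cup\bigcup_{a\in C}(E_a^-\cup E_a^+),\qquad L=Z_T(B)+\sum_{a\in C}\big(Z(E_a^-)+Z(E_a^+)\big).$$

**Theorem 6** *Assume (A). Inequality (9) is valid for $P(K)$ and induces a face of codimension*

$$(m-\dim L)+|\{a\in C:\ell_a>T\}|+|D\setminus(C\cup E)|.$$

*It induces a facet if and only if $\dim L=m-1$, $\ell_a\le T$ for all $a\in C$, and $D\setminus C\subseteq E$.*

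**Proof:** We work in $Q$. A short tour has $y(C)\le1$, so validity follows from (3) or (2). The tight short tours are of two types.

*Type 1: $x(J)=y(C)=0$.* Here $x$ is a sum of short circuits in $B$, and all serviced customers lie in $B[1,1;T]$. Conversely, a short circuit in $B$ without services is tight. So is a short route in $B$ that services any of its customers outside $C$.

*Type 2: $x(J)=y(C)=1$.* Let $a=(i,j)$ be the serviced arc of $C$. Write the route as $U+a+W$, where $U$ goes from $1$ to $i$ and $W$ from $j$ to $1$. The route uses $J$, so the additional circuits of the tour lie in $B$.

In setting (I), neither $U$ nor $W$ contains $a$. In setting (II), the only entry into $S$ occurs in $U$. Hence $U$ never leaves $S$ and $W$ never enters it. In both settings, $U$ lies in $B'$ and $W$ lies in $B$. Since the tour is short, $\ell_a\le T$, the walk $U$ lies in $E_a^-$, and $W$ lies in $E_a^+$.

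Conversely, take walks $U$ in $B'$ and $W$ in $B$ with these endpoints and with $U+a+W$ short. This route uses $J$ exactly once. It is tight when it services $a$ and any of its customers outside $C$.

For each $a\in C$ with $\ell_a\le T$, choose shortest such walks $U_a$ and $W_a$. Let $p_a$ be the tour $U_a+a+W_a$ servicing only $a$. The face contains the origin, and we claim that its linear span is generated by

- the space $L\times\{0\}$,
- the tours $p_a$, and
- the unit vectors of the variables $y_b$ with $b\in(D\setminus C)\cap E$.

A tour of type 1 is clearly generated by these. A tour of type 2 differs from $p_a$ in its $x$-part by $(U-U_a)+(W-W_a)$ plus short circuits in $B$, and this vector belongs to $L$. Its other serviced customers belong to $(D\setminus C)\cap E$.

In the other direction, tours of type 1 give $Z_T(B)$. Varying $U$ with $W=W_a$ fixed gives $Z(E_a^-)$, by Lemma 1. Varying $W$ with $U=U_a$ fixed gives $Z(E_a^+)$. Each $b\in(D\setminus C)\cap E$ lies on one of the tight routes just described, which may or may not service it. This proves the claim.

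The $y$-coordinates show that the three groups of generators form a direct sum. The face therefore has dimension

$$\dim L+|\{a\in C:\ell_a\le T\}|+|(D\setminus C)\cap E|,$$

which gives the codimension formula.

It remains to show that $\dim L\le m-1$. Every $z\in Z(A)$ has $z(J)=z(J')$, so $z(J)$ vanishes on both $Z(B)$ and $Z(B')$, and hence on $L$. It does not vanish on $Z(A)$, because $J$ is nonempty and every arc lies on a circuit. ♦

The conditions of Theorems 4 and 6 involve only shortest paths and matrix ranks, so they can be checked in polynomial time. Under the connectivity hypotheses used in [3], they hold as soon as $T$ passes a threshold that does not depend on the number of customers.

**Corollary 1** *Assume (A).*

*(a) Suppose that $G\setminus\{a\}$ is strongly connected and $T\ge\rho(A\setminus\{a\})$. Then $x_a^k\ge0$ induces a facet if $a\notin D$, and $x_a^k\ge y_a^k$ induces a facet if $a\in D$.*

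*(b) Suppose that $G(S)$ and $G(V\setminus S)$ are strongly connected, with diameters (in traveling time) at most $\Delta$. If $T\ge5\Delta+4\max_b t_b$, then (2) induces a facet for every $a\in D(S)$.*

**Proof:** (a) With $B=A\setminus\{a\}$ we have $B[1,1;T]=B$. So $Z_T(B)=Z(B)$, which has dimension $m-1$. If $a=(i,j)\in D$, then $a$ lies on a short route. Elementary paths ending at $i$ or starting at $j$ avoid $a$, so $\ell_a\le T$. Apply Theorems 4 and 6.

(b) Let $t^*=\max_b t_b$ and $a=(i,j)$. Both distances in $\ell_a$ are at most $2\Delta+t^*$. Every arc of $B'$ lies on a $1$–$i$ walk in $B'$ of duration at most $3\Delta+2t^*$. The same holds for $B$ and $j$–$1$ walks. Hence $\ell_a\le T$, $E_a^-=B'$, $E_a^+=B$ and $E=A$.

The graphs $(V,B)$ and $(V,B')$ are weakly connected, and $(V,B\cap B')$ has two components. Therefore

$$\dim L=(|B|-n+1)+(|B'|-n+1)-(|B\cap B'|-n+2)=m-1. \qquad ♦$$

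**Note 2** For small $T$, the connectivity hypotheses alone do not suffice. Join the depot to vertex $2$, and vertex $2$ to $\nu\ge2$ further vertices, by pairs of opposite arcs of time $1$. Let $A'$ consist of the arcs from $2$ to those $\nu$ vertices. Take $A_R=\emptyset$, $T=\rho=4$, $K\ge2$ and $S=V\setminus\{1\}$.

Both $G(S)$ and $G(V\setminus S)$ are strongly connected. Yet Theorem 6 shows that $x^k_{12}\ge y_a^k$ induces a face of codimension $\nu$. It also shows that $x^k_{12}\ge y^k(A')$ induces a facet, although this inequality is not valid for the relaxation of [3].

## 4 General instances and more inequalities

We now drop assumption (A). Consider an inequality

$$\sum_{k=1}^K(\alpha^kx^k+\beta^ky^k)\ge\gamma \tag{10}$$

with integer coefficients, where the entries of $\alpha^k$ and $\beta^k$ have absolute value at most $\omega$. Call (10) *service-valid* if it holds at every point that satisfies (1)–(5), (7) and (8) and has the same $y$-part as some solution.

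Every inequality valid for the relaxation of [3] is service-valid. This includes the disaggregate and aggregate K-C and path-bridge inequalities.

The max-time inequalities of [3] are service-valid too, provided the depot lies outside the set $S$ that defines their cut. Their validity rests on two facts. First, servicing a given set of customers takes at least a certain number of vehicles, which is a property of $y$. Second, each of those vehicles crosses the cut twice, whatever the duration of its tour.

Let $H$ be the set of customers $b$ with $\beta_b^k\ne0$ for some $k$. Put $N=A_R\cup H$ and $r=|N|$. Below, $s$ denotes the encoding length of the instance and the inequality, with $K$ written in unary.

**Theorem 7** *For every instance and every service-valid inequality (10), the affine hull of the induced face of $P(K)$ can be computed in time $3^r\operatorname{poly}(s)$, and also in time $2^r\operatorname{poly}(s,\omega)$. In particular, $\dim P(K)$ can be computed in time $2^{|A_R|}\operatorname{poly}(s)$.*

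*If (10) involves only $h<K$ vehicles and $K-h$ is ample, the dimension of the face can be computed within the same bounds with $|H|$ in place of $r$.*

We need one more lemma. In a directed graph whose arcs carry vector labels, the label of a walk is the sum of the labels of its arcs.

**Lemma 2** *Let $\Gamma$ be a directed graph with a source $\sigma$, nonnegative arc durations and arc labels in $\{0,1\}^\eta$. One can list at most $\eta+1$ walks from $\sigma$ to each node $v$ with the following property: the label of any $\sigma$–$v$ walk $W$ is an affine combination of the labels of listed $\sigma$–$v$ walks that last no longer than $W$.*

*The running time is $|\Gamma|$ times a polynomial in $\eta$, $\log|\Gamma|$ and the bit length of the durations over a common denominator.*

**Proof:** Keep a queue ordered by duration, initially containing the empty walk at $\sigma$. Repeatedly remove a walk of least duration. If its label is outside the affine hull of the labels already listed at its last node, list the walk and insert all its one-arc extensions in the queue. Otherwise discard it.

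At most $\eta+1$ walks are listed at each node, so each arc causes at most $\eta+1$ insertions. Every prefix of a listed walk is listed, so a listed walk has at most $(\eta+1)|\Gamma|$ arcs. This gives the time bound.

We prove the property by induction on the number of arcs of $W$. The empty walk is listed. Let $W$ be $W'$ followed by an arc $e$. The label of $W'$ is an affine combination of the labels of listed walks $W_i$ lasting no longer than $W'$. The label of $W$ is the same combination of the labels of the walks $W_ie$.

Each $W_ie$ entered the queue. On removal, either it was listed or its label was an affine combination of the labels of walks listed earlier. Those walks last no longer than $W_ie$, since removals occur in order of nondecreasing duration. ♦

**Proof of Theorem 7:** Let $\Psi$ be the face. If some $\alpha^k$ is negative on a circuit, then $P(K)=\emptyset$: otherwise, adding many copies of that circuit to a solution would contradict service-validity. This case is detected in polynomial time, and we exclude it.

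*Step 1: tours as walks.* Build a graph $\Gamma$ with nodes $(v,R)$, for $v\in V$ and $R\subseteq N$, and source $\sigma=(1,\emptyset)$. Labels lie in $\mathbb R^A\times\mathbb R^D$, and $e_a$ denotes a unit vector. For each $a=(i,j)\in A$ and each $R$, include the following arcs of duration $t_a$:

- an arc from $(i,R)$ to $(j,R)$ with label $(e_a,0)$;
- if $a\in D\setminus N$, a parallel arc with label $(e_a,e_a)$;
- if $a\in N\setminus R$, an arc from $(i,R)$ to $(j,R\cup\{a\})$ with label $(e_a,e_a)$.

In addition, for each $w\in V$, attach a new copy of $G$ by identifying its vertex $w$ with $\sigma$. Its arcs have durations $t_a$ and labels $(e_a,0)$. These copies account for the circuits of a tour.

Every tour whose serviced customers in $N$ form the set $R$ is the label of a walk from $\sigma$ to $(1,R)$. Conversely, the label $(x,y)$ of such a walk becomes a tour when its $y$-coordinates outside $N$ are set to zero. If $y_b>0$ for some $b\notin N$, the route of that tour traverses $b$.

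For vehicle $k$, give each arc of $\Gamma$ the cost obtained by applying $(\alpha^k,\beta^k)$ to its label. No cycle has negative cost, since $R$ is constant along a cycle and $\beta^k$ vanishes outside $N$. Compute the least costs from $\sigma$, treating the sets $R$ in order of increasing size. Let $c_k(R)$ be the least cost of reaching $(1,R)$. It is attained by an elementary path, so $|c_k(R)|\le2\omega n(r+1)$.

Let $\Gamma_k$ consist of the arcs of zero reduced cost. The walks from $\sigma$ in $\Gamma_k$ are exactly the cheapest walks to their last nodes. Apply Lemma 2 to $\Gamma_k$, and let $Y_k(R)$ be the set of labels of the short listed walks ending at $(1,R)$. All of this takes time $2^r\operatorname{poly}(s)$.

*Step 2: a spanning set for the face.* Call $(R_1,\dots,R_K)$ an *assignment* if its sets are pairwise disjoint and $A_R\subseteq\bigcup_kR_k\subseteq N$. If all the sets $Y_k(R_k)$ are nonempty, the assignment is realized by a solution at which the left side of (10) equals $\sum_kc_k(R_k)$. Hence this sum is at least $\gamma$.

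Let $Y$ be the union of the products $Y_1(R_1)\times\dots\times Y_K(R_K)$ over the assignments with $\sum_kc_k(R_k)=\gamma$. We claim that $\operatorname{aff}Y=\operatorname{aff}\Psi$.

Take a point of $Y$. Setting its $y$-coordinates outside $N$ to zero gives a solution in $\Psi$. If one such coordinate $y_b^k$ was positive, setting just that coordinate to one gives another solution in $\Psi$. So its unit vector is a direction of $\Psi$. It follows that the original point belongs to $\operatorname{aff}\Psi$.

Conversely, take a solution $p\in\Psi$, with assignment $(R_1,\dots,R_K)$. Suppose that its $k$th tour costs more than $c_k(R_k)$. Replace that tour by the label of a cheapest walk to $(1,R_k)$, and set all $y$-coordinates outside $N$ to zero. The new point violates (10). Its $y$-part is that of the solution obtained from $p$ by cancelling the services outside $N$. This contradicts service-validity.

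Thus $\sum_kc_k(R_k)=\gamma$, and the $k$th tour is the label of a short walk in $\Gamma_k$. By Lemma 2 it belongs to $\operatorname{aff}Y_k(R_k)$. The affine hull of a product is the product of the affine hulls, so $p\in\operatorname{aff}Y$.

*Step 3: computing the affine hull.* The matrix

$$M=\sum_{p\in Y}\binom1p\binom1p^{\!\top}$$

has the vectors $\binom1p$, $p\in Y$, as a spanning set of its column space. So $M$ determines $\operatorname{aff}Y$, and $\dim\Psi=\operatorname{rank}M-1$.

Each of the polynomially many entries of $M$ is the sum over $Y$ of a monomial of degree at most two. Factor this monomial by vehicles as $\prod_kg_k(p^k)$. With an indeterminate $\xi$, put

$$\varphi_k(R)=\xi^{c_k(R)}\sum_{p^k\in Y_k(R)}g_k(p^k).$$

The products that form $Y$ are disjoint, because a label determines its set $R$. The entry is therefore the coefficient of $\xi^\gamma$ in

$$\sum_{A_R\subseteq R\subseteq N}(\varphi_1*\dots*\varphi_K)(R),\qquad\text{where }(\varphi*\psi)(R)=\sum_{R'\subseteq R}\varphi(R')\psi(R\setminus R').$$

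Over any ring, one such convolution can be computed with $O(r^22^r)$ ring operations [5]. Here the operands are Laurent polynomials with exponents polynomial in $s$ and $\omega$, and with coefficients of polynomial bit length. This gives the bound $2^r\operatorname{poly}(s,\omega)$.

Alternatively, evaluate the convolutions directly, with $O(3^r)$ operations each, and retain only the lowest-degree term of each polynomial. This is correct because all coefficients are nonnegative and the final polynomial has no term of degree below $\gamma$. It gives the bound $3^r\operatorname{poly}(s)$.

The inequality $0\ge0$ yields $\dim P(K)$.

For the last assertion, the completion $(p,q_p)$ in the proof of Theorem 3 depends on $p$ only through its serviced customers. It shows that (10) is service-valid for the instance defining $Q(h)$, which has no required customers. We compute $\operatorname{aff}\Phi$ there, read $s'$ and $s_R$ from it, and apply Theorem 3. ♦

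For example, assume (A) and consider a disaggregate K-C or path-bridge inequality. Whether it induces a facet of $P(K)$ is decidable in polynomial time if it contains $O(\log s)$ service variables, however many customers are required.

## 5 Hardness results

The spare vehicles in Section 3 cannot simply be dispensed with, and the exclusion of (6) is necessary unless P = NP. The hardness below does not come from deciding feasibility, because a solution is always at hand.

**Theorem 8** *The following problems are NP-hard, even when $T\ge\rho$ and a solution using $\kappa$ vehicles is supplied with the instance.*

*(a) For any fixed $K\ge1$: given an instance with $\kappa=K$, decide whether $\dim P(K)=d(K)$.*

*(b) For any fixed $K\ge2$: given an instance with $\kappa=K-1$, decide whether a given inequality (5) induces a facet of $P(K)$.*

*(c) For any fixed $K\ge1$: given an instance with $A_R=\emptyset$, decide whether (6) induces a facet of $P(K)$.*

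**Proof:** A *petal* of duration $w$ consists of a new vertex $v$ and two arcs $(1,v)$ and $(v,1)$, each of time $w/2$. The first arc is a customer.

For (a) and (b) we reduce from the directed Hamiltonian path problem [9]. Let $G_0$ be a directed graph with $\nu\ge2$ vertices, and fix $h\ge1$. Put

$$\lambda=2\nu+1,\qquad\mu=(h+1)\lambda,\qquad T=2\mu+\lambda.$$

The *core* has arcs $(1,u^-)$, $(u^-,u^+)$ and $(u^+,1)$ for each vertex $u$ of $G_0$, and an arc $(u^+,v^-)$ for each arc $(u,v)$ of $G_0$. All have time $1$, and the arcs $(u^-,u^+)$ are required.

In a route within the core, each traversal of a required arc is immediately preceded by an arc entering its tail, and at least one arc enters the depot. So a route through all the required arcs of the core lasts at least $\lambda$. Equality is attainable if and only if $G_0$ has a Hamiltonian path.

Add $h-1$ required *small* petals of duration $\lambda$, and $2h$ *large* petals of duration $\mu$. All the large petals are required except one, whose customer $a$ is potential. Each core arc lies on a route of duration at most $5$, so $\rho=\mu$.

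Since $3\mu>T$, a short tour traverses at most two large petals. Hence $\kappa\ge h$. To see that $\kappa=h$, let $h-1$ vehicles take two required large petals each. The last vehicle takes the remaining one, all the small petals and the $\nu$ triangles $1,u^-,u^+,1$. It needs time $\mu+(h-1)\lambda+3\nu\le2\mu$.

*Claim: $h$ short tours can service $A_R$ and also traverse $a$ if and only if $G_0$ has a Hamiltonian path.*

Given such tours, each traverses exactly two large petals and has time $\lambda$ left. The small petals exhaust this time for $h-1$ of them. The last tour must then service the core within time $\lambda$, which yields a Hamiltonian path. Conversely, given a Hamiltonian path, assign the core to one vehicle and one small petal to each of the others. The large petals can then be distributed arbitrarily, two per vehicle. This proves the claim.

(a) Take $K=h$. If there is no Hamiltonian path, $x_a^k$ vanishes on $P(K)$, so $K$ is not ample. Otherwise, take the tours just constructed and remove the petal of $a$. The vehicle that had it becomes light. If $K\ge2$, the large petals can be distributed so that this vehicle does not service any one prescribed $b\in A_R$. By Theorem 2, $K$ is ample.

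(b) Take $K=h+1$ and add a potential petal of duration $T$. Now $\rho=T$ and still $\kappa=h$, so $\dim P(K)=d(K)$ by Theorem 1. The face induced by (5) for $a$ is the polyhedron of the instance in which $a$ is required. For that instance the space $\Lambda(K)$ has dimension $d(K)-1$.

If $G_0$ has a Hamiltonian path, the modified instance has a spare vehicle, and Theorem 1 shows that the face is a facet. Suppose it has none. A vehicle traversing the new petal can do nothing else, and by the claim the other $h$ vehicles cannot service $A_R\cup\{a\}$. So no solution in the face traverses the new petal, and the face has dimension less than $d(K)-1$.

(c) It is NP-complete to decide whether a positive integer $w$ is a nonnegative integer combination of given positive integers $w_1,\dots,w_\nu$ [16]. Put $T=3w\prod_iw_i$. Let $G$ consist of potential petals of durations $w_1,\dots,w_\nu$ and $T-w$. Then $T\ge\rho$ and $\dim Q=2\nu+2$.

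For each $i$, consider the two tours that traverse petal $i$ exactly $T/w_i$ times, with and without servicing it. These $2\nu$ tours are linearly independent and tight for (6).

Since $2(T-w)>T$, a short tour traverses the last petal at most once. A tight tour traversing it thus exists if and only if $w$ is representable. If one exists, we obtain two further independent tight tours, with and without service of that petal, and (6) induces a facet of $Q$. If none exists, the face lies in a linear subspace of dimension $2\nu$ and is not a facet.

This settles $K=1$. For $K\ge2$, the size $K-1$ is ample by Theorem 1, and no customer is serviced throughout the face. Theorem 3 gives the same answer for $P(K)$. ♦

**Note 3** With $h=1$, the instance in (a) has $|A_R|=\nu+1$. Computing the dimension in time $2^{o(|A_R|)}\operatorname{poly}(s)$ would therefore contradict the Exponential Time Hypothesis [13]. Any base smaller than $2$ in Theorem 7 would give the same base for the directed Hamiltonian path problem.

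## 6 Conclusions

We have shown that the time limit need not be removed in order to study the TOARP polyhedron. When every arc lies on a short route, one spare vehicle guarantees the dimension found in [3] for the relaxation. Two spare vehicles give exact facet conditions for all the inequalities of the formulation except (6). In general, neither number can be lowered without making the corresponding question NP-hard. For arbitrary instances, computing the dimension takes time exponential only in the number of required customers.

For the K-C, path-bridge and max-time inequalities we have given a decision procedure rather than explicit facet conditions, and finding such conditions remains open. We have also not tested whether the facets (9) with $|C|\ge2$ improve a branch-and-cut algorithm.
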